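# Nonparametric construction of probability maps under trends of zero entropy

Claude

*Autonomous unpublished manuscript*

**Summary:** A probability map shows the probability that a pollutant stays below a threshold at each site. García-Soidán and Menezes (2017) asserted that kernel estimators recover this map when the process is a smooth trend plus stationary mixing noise. We show that the assertion fails as stated, and we determine when recovery is possible. The sites are drawn at random, with increasing density, in a growing cube of $\mathbb R^d$. The noise has a continuous distribution, and the trend need not be rescaled with the region. Consider a closed, translation-invariant class of trends that are uniformly bounded together with their derivatives up to an order $q>d/2$. The map can be consistently estimated in integrated squared error, under every noise obeying a given mixing bound, if and only if the class has zero entropy. One estimator achieves this for all such classes. It uses only the mixing bound, which may decay arbitrarily slowly. For small entropy $H$ and a bound of order $r^{-a}$, its limiting risk is $O(H^{a/(a+d)})$, which is optimal in the worst case up to a logarithmic factor. For almost periodic trends, rescaled continuous trends and their combinations, a second estimator converges uniformly over all sites and thresholds under any polynomial mixing rate.

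**Keywords:** Almost periodicity; Distribution estimation; Entropy; Mixing; Trend.

## 1. INTRODUCTION

Decisions on contaminated land or water often depend on the chance that a pollutant exceeds a legal limit at a place where it has not been measured. If $Z(s)$ is the concentration at site $s$, this chance is $1-F_s(x)$, where

$$F_s(x)=P(Z(s)\le x).\tag{1}$$

The function $s\mapsto F_s$ is the probability map. It has to be estimated from one realization, in which a deterministic trend and a correlated noise are superimposed.

Indicator kriging (Journel, 1983) requires a variogram, and the nonparametric method of Fernández-Casal et al. (2018) estimates both a trend and a variogram. García-Soidán and Menezes (2017), hereafter GM, proposed two kernel estimators that need neither. Their main theorem asserts consistency at each site for an arbitrary smooth trend, under polynomial $\alpha$-mixing and smooth joint densities. Proposition 2.1 shows that their estimators can converge to a random indicator, and that no estimator has the asserted property.

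The established theory avoids this difficulty by stretching the trend with the region, following Dahlhaus (1997). El Machkouri (2007) treats lattice data in this way, and Kurisu (2022) and Kurisu and Matsuda (2024) obtain uniform rates and limit laws at random sites. Kurisu and Matsuda (2024, Remark 2.2) raise the question of estimating an unscaled trend when the region expands and the sites become dense.

We characterize the classes of unscaled trends for which the map can be recovered. The criterion is that the number of distinguishable trend patterns on a cube grows subexponentially with its volume. This allows trends that oscillate as fast as the noise. Our estimator keeps the advantages sought by GM: it is a distribution function, and it uses neither a trend model nor a variogram. It needs no densities, moments or polynomial mixing rate.

The closest earlier ideas come from outside geostatistics. Furstenberg (1967) related zero entropy to perfect filtering of a stationary signal, given the laws and an infinite record. For independent errors and a known class of signals, entropy conditions for consistency appear in van de Geer and Wegkamp (1996) and McGoff and Nobel (2020), and Lev et al. (2015) study exact recovery in Gaussian white noise. Averaging over similar patches is the principle of Buades et al. (2005), and we select the patches by a description-length penalty (Barron and Cover, 1991; see also Natarajan, 1995). To our knowledge, the characterization for dependent noise of unknown law is new, as is its attainment by an estimator that does not know the class.

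Section 2 introduces the estimators. Section 3 contains the characterization and the optimality results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. METHODS

We observe

$$Z(s_i)=\mu(s_i)+Y(s_i)+e_i,\qquad i=1,\dots,n,\tag{2}$$

where $\mu$ is a deterministic trend. The $e_i$ are i.i.d. measurement errors, which represent a nugget effect and may be zero. The sites, the field $Y$ and the errors are mutually independent. If $G$ is the distribution function of $Y(0)+e_1$, then $F_s(x)=G(x-\mu(s))$.

Write $|t|$ for the maximum norm on $\mathbb R^d$. Let $\alpha_1(r)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(Y(0))$ and $B\in\sigma(Y(t):|t|\ge r)$. The following conditions are in force throughout.

- **(i)** $D=[0,\beta)^d$ has volume $N=\beta^d\to\infty$, and $n/N\to\infty$. The points $s_i/\beta$ are i.i.d. with a density bounded below by $g_->0$ on $[0,1)^d$.
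- **(ii)** $G$ is continuous. The field $Y$ is measurable, continuous in probability and strictly stationary. It is mixing in the ergodic sense: any event of $Y$ becomes asymptotically independent of distant translates of any other.
- **(iii)** $\alpha_1(r)\le\alpha(r)$ for $r=1,2,\dots$, where $\alpha$ is non-increasing and tends to zero.
- **(iv)** The trends considered, which may depend on $n$, have a common bound and a common modulus of continuity.

The mixing requirements in (ii) and (iii) follow from $\alpha$-mixing. They also follow from the weaker version of Tran (1990), where the bound is multiplied by the cardinality of the smaller set.

Fix a probability measure $\nu$ on the thresholds; a point mass gives the map at one threshold. Let $\|\cdot\|_\nu$ and $\langle\cdot,\cdot\rangle_\nu$ be the norm and inner product of $L^2(\nu)$. For a map $g:s\mapsto g_s\in L^2(\nu)$ and an estimator $F'$, put

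$$\|g\|_D^2=\frac1N\int_D\|g_s\|_\nu^2\,ds,\qquad R_n(F',\mu)=E\|F'-F\|_D^2 .$$

The associated inner product is $\langle\cdot,\cdot\rangle_D$.

Suppose that $\nu$ has full support and $F'_s$ is a distribution function. Then $\sup_x|F'_s(x)-F_s(x)|$ is uniformly small whenever $\|F'_s-F_s\|_\nu$ is small. Indeed, along a subsequence $\mu(s)$ converges and $F'_s$ converges on a dense set, so Pólya's theorem applies. Our consistency results then hold uniformly in the threshold.

### 2.1. Estimating the distribution function of $Z(s)$

The first estimator of GM is

$$\sum_i\frac{K((s-s_i)/h)}{\sum_{l}K((s-s_l)/h)}\;\frac{\sum_jK_1((Z(s_i)-Z(s_j))/h_1)\,I_{\{Z(s_j)\le x\}}}{\sum_jK_1((Z(s_i)-Z(s_j))/h_1)}.\tag{3}$$

Their second estimator smooths the indicator with a further bandwidth $h_2$. All kernels are compactly supported densities, and all bandwidths tend to zero.

**Proposition 2.1.** *Fix $s$ and $x$.*

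*(a) Suppose that $e_i=0$, that $Z=\mu+Y$ is a fixed process with continuous paths, and that the estimators of GM are defined with probability tending to one. Then both equal $I_{\{Z(s)\le x\}}$ with probability tending to one.*

*(b) There are a stationary Gaussian field $W$ and a smooth, compactly supported trend $\mu_1$ such that no estimator of $F_s(x)$ is consistent under both $Z=W$ and $Z=\mu_1+W$. The field $W$ has continuous paths, finite range and smooth joint densities at distinct sites.*

Joint densities cannot exist at coincident sites, so the density hypotheses of GM must be read for distinct sites. Part (b) shows that some exceptional sites must be allowed, or the trend restricted.

Estimator (3) pools sites with similar single values, so it reproduces the noise. We instead pool large neighbourhoods that look alike, and limit the number of groups.

Divide $D$ into cubes of side $h$, called pixels, where $\beta/h$ is a power of two and

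$$h\to0,\qquad nh^d/N\to\infty,\qquad h^d\sqrt N\to\infty.\tag{4}$$

Such bandwidths exist by (i). Let $\tilde F_s$ be the empirical distribution function of the data in the pixel containing $s$. In an empty pixel, use any fixed distribution function.

A *grouping* $\Pi$ divides $D$ into tiles of side $L=2^jh$, for an integer $j\ge0$, and gives each tile a label in $\{1,\dots,k\}$. We require $k(L/h)^d\le\sqrt N$. Its cost is $H(\Pi)=L^{-d}\log k$. For a map $g$, let $(A_\Pi g)_s$ be the average of $g$ over the points that occupy the same position as $s$ in the tiles with the same label. The operator $A_\Pi$ is an orthogonal projection for $\langle\cdot,\cdot\rangle_D$. Put

$$\Psi(H)=\inf_{r=1,2,\dots}\{\alpha(r)+r^dH\},\qquad \kappa=8\cdot4^d.$$

The function $\Psi$ is non-decreasing and right-continuous, and $\Psi(0)=0$. The map is built in three steps:

- Compute $\tilde F$.
- Find a grouping $\hat\Pi$ that minimizes $\|\tilde F-A_\Pi\tilde F\|_D^2+\kappa\Psi(H(\Pi))$.
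- Set $\hat F=A_{\hat\Pi}\tilde F$.

Each $\hat F_s$ is an average of distribution functions, so no order correction is needed.

**Theorem 2.2.** *For each noise satisfying (ii) and (iii), uniformly over the trends in (iv),*

$$R_n(\hat F,\mu)\le\frac43\min_\Pi\Big\{\|F-A_\Pi F\|_D^2+\kappa\Psi(H(\Pi))\Big\}+o(1).$$

For example, let $\mu(s)=m(s/\ell_n)$, where $m$ is bounded and uniformly continuous and $\ell_n\to\infty$ however slowly. Take tiles of large bounded side, and label each by the rounded value of $\mu$ at a corner. Both terms in the minimum can be made arbitrarily small, so $R_n(\hat F,\mu)\to0$. Thus $\hat F$ is consistent under local stationarity at any unknown scale.

### 2.2. Estimation at every site

If $R_n\to0$, Markov's inequality gives consistency at all sites outside a set of vanishing relative volume. A second estimator removes this exceptional set for an important family of trends.

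Divide $D$ into windows $Q$ of side $b\asymp\beta/\log\beta$, with $b/h$ a power of two. Let $Q'$ be the concentric cube of side $b/2$, and let $\mathcal T=\{t\in h\mathbb Z^d:|t|\le b/4\}$. For $s\in Q$, put $\mathcal T_s=\{t\in\mathcal T:s+t\in Q\}$. Define

$$\hat C_Q(t)=\frac{2^d}{b^d}\int_{Q'}\langle\tilde F_u,\tilde F_{u+t}\rangle_\nu\,du,\qquad 
\check F_s=\frac{\sum_{t\in\mathcal T_s}e^{\lambda\hat C_Q(t)}\tilde F_{s+t}}{\sum_{t\in\mathcal T_s}e^{\lambda\hat C_Q(t)}}.\tag{5}$$

This is a kernel estimator whose kernel is learned from the data. Let $AP$ be the space of almost periodic functions on $\mathbb R^d$, that is, uniform limits of trigonometric polynomials, with the supremum norm.

**Theorem 2.3.** *Suppose that $\alpha(r)=O(r^{-a})$ for some $a>0$. Let $\mu(s)=m(s/\beta,s)$, where $v\mapsto m(v,\cdot)$ is continuous from $[0,1]^d$ to $AP$. Take $\nu$ with full support, and let $\lambda\to\infty$ with $\lambda=o(\min\{\log\beta,\,nh^d/N\})$. Then*

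$$\sup_{s\in D}\ \sup_{x\in\mathbb R}|\check F_s(x)-F_s(x)|\to0\quad\text{in probability.}$$

This covers every fixed almost periodic trend, every rescaled continuous trend, and their sums and products. Neither the frequencies nor the mixing constants need to be known.

## 3. TRENDS THAT ADMIT A CONSISTENT MAP

Let $\mathcal M$ be a translation-invariant class of trends on $\mathbb R^d$ satisfying (iv). Let $\mathcal N(\varepsilon,L)$ be the least number of balls of radius $\varepsilon$ that cover $\mathcal M$ in the root mean square distance on $[0,L)^d$. The entropy of the class is

$$\operatorname{ent}(\mathcal M)=\sup_{\varepsilon>0}\ \limsup_{L\to\infty}L^{-d}\log\mathcal N(\varepsilon,L).$$

Our main result follows.

**Theorem 3.1.** *Let $\mathcal M$ be closed under translations and locally uniform limits. Suppose that its elements and their weak derivatives up to an integer order $q>d/2$ are uniformly bounded. For any bound $\alpha$ as in (iii), the following are equivalent.*

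*(a) $\operatorname{ent}(\mathcal M)=0$.*

*(b) For every noise satisfying (ii) and (iii), $\sup_{\mu\in\mathcal M}R_n(\hat F,\mu)\to0$.*

*(c) For every such noise, some estimator $F'$ satisfies $R_n(F',\mu)\to0$ for each $\mu\in\mathcal M$. This estimator may depend on $\mathcal M$ and on the law of the noise.*

Thus $\hat F$, which knows neither the class nor the law of the noise, succeeds on every such class for which (c) holds. Derivatives are used only to prove necessity, and two suffice when $d\le3$.

Each of the following trends has a class of translates with zero entropy.

- *Almost periodic trends.* Here $\mathcal N(\varepsilon,L)$ is bounded in $L$.
- *Bounded smooth trends whose gradient vanishes at infinity.* Outside a bounded set, they are close to step functions on arbitrarily large cubes.
- *Mosaics $\sum_{j\in\mathbb Z^d}c_j\psi(s-j)$.* Here $\psi$ is a smooth bump, and the array $(c_j)$ has $e^{o(L^d)}$ patterns of side $L$.
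- *Finite sums and products of these.* Their covering numbers multiply.

In contrast, a full ball of smooth functions has positive entropy, since it contains small mosaics with arbitrary signs. Smoothness alone therefore does not allow even integrated consistency.

### 3.1. The error under positive entropy

**Theorem 3.2.** *(a) For every translation-invariant class satisfying (iv) with $\operatorname{ent}(\mathcal M)\le H<\infty$, and every noise satisfying (ii) and (iii),*

$$\limsup_{n\to\infty}\sup_{\mu\in\mathcal M}R_n(\hat F,\mu)\le\tfrac43\kappa\Psi(H).$$

*If $\alpha(r)=Ar^{-a}$ with $A,a>0$, and $H\le1$, this is at most $CH^{a/(a+d)}$.*

*(b) For this polynomial bound and every sufficiently small $H>0$, there are such a class and such a noise for which*

$$\liminf_{n\to\infty}\ \inf_{F'}\ \sup_{\mu\in\mathcal M}R_n(F',\mu)\ge c\left(\frac{H}{\log(1/H)}\right)^{a/(a+d)}.$$

*The constants $c,C>0$ do not depend on $H$.*

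### 3.2. Guidelines for the choice of the penalty

Any upper bound in (iii) may be used in the penalty. If none is available, knowledge of the class can replace it. One cannot dispense with both.

**Proposition 3.3.** *(a) Let $\mathcal M$ be a translation-invariant class of zero entropy satisfying (iv). There is a sequence $\kappa_n\to\infty$ such that the estimator with penalty $\kappa_nH(\Pi)$ has maximal risk over $\mathcal M$ tending to zero, for every noise satisfying (ii) with $\alpha_1(r)\to0$.*

*(b) No estimator has risk tending to zero for every finite-range noise satisfying (ii) and every bounded smooth trend whose derivatives vanish at infinity.*

## 4. CONCLUSIONS

Zero entropy is the exact condition for consistent probability mapping over the classes in Theorem 3.1. It includes slowly varying trends and many rapidly varying ones, and a single estimator covers them all.

The characterization concerns integrated error. For consistency at every site we give a sufficient condition only. The bounds in Theorem 3.2 differ by a logarithmic factor, and we do not improve the known rates for smooth rescaled trends. Finding $\hat\Pi$ is a $k$-means problem, whereas (5) is explicit. Their numerical performance has not been studied here.

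## APPENDIX

The letters $c$ and $C$ denote positive constants that may change between lines. We write $I_z$ for the function $x\mapsto I_{\{z\le x\}}$, and $\Phi$ for the standard normal distribution function.

The negative results use one Gaussian field. Fix an integer $q>d/2$ and a smooth, even probability density $\phi$ supported in $\{|t|\le1/2\}$. Multiply the Matérn covariance with spectral density $(1+\omega^\top\omega)^{-q}$ by $\phi*\phi$, and normalize the variance to one. Let $W$ be a centred Gaussian field with this covariance.

The field has continuous paths. Its covariance is non-negative, smooth away from the origin and zero for $|t|\ge1$. Hence $\sigma W$ satisfies (ii) and (iii) for every $\sigma>0$ and every bound $\alpha$.

The spectral density of $W$ is a convolution of the Matérn one with a non-negative function, so it is at least $c(1+\omega^\top\omega)^{-q}$. In particular, covariance matrices at distinct sites are non-singular. By the Cameron–Martin theorem, for $\varphi$ in the Sobolev space $H^q(\mathbb R^d)$ the laws of $\varphi+\sigma W$ and $\sigma W$ are equivalent. Their Kullback–Leibler divergence satisfies

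$$\mathrm{KL}(\varphi+\sigma W,\ \sigma W)\le C\sigma^{-2}\|\varphi\|_{H^q}^2.\tag{A.1}$$

### A. PROPERTIES OF THE EARLIER ESTIMATORS

*Proof of Proposition 2.1.* Every value $Z(s_j)$ with positive weight in (3) lies within

$$\rho_n=Ch_1+\sup_{|t-s|\le Ch}|Z(t)-Z(s)|$$

of $Z(s)$. If $\rho_n+Ch_2<|Z(s)-x|$, all the indicators involved, smoothed or not, equal $I_{\{Z(s)\le x\}}$. Almost surely $\rho_n\to0$ and $Z(s)\ne x$. This proves (a).

For (b), take $\mu_1(s)=1$. The two fields have equivalent laws, and the sites are independent of them. An estimator that converges in probability to $\Phi(x)$ under $W$ therefore does so under $\mu_1+W$. The target there is $\Phi(x-1)$. ∎

### B. PROPERTIES OF $\tilde F$

Let $\bar F$ be the conditional expectation of $\tilde F$ given the sites, and put $\xi=\tilde F-\bar F$. On non-empty pixels, $\|\bar F_s-F_s\|_\nu\to0$ uniformly, by (iv) and the uniform continuity of $G$. A pixel is empty with probability at most $\exp(-g_-nh^d/N)$. Hence, uniformly in the trend,

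$$E\|\bar F-F\|_D^2\to0.\tag{A.2}$$

In the rest of this section the sites are fixed and $h\le1/2$.

**Lemma B.1.** *Let $\mathcal G$ be generated by values of $Y$ at distance at least $r$ from $s_i$ and by errors $e_j$ with $j\neq i$. Then*

$$E\|E(I_{Z(s_i)}\mid\mathcal G)-F_{s_i}\|_\nu\le11\alpha(r).$$

*Proof.* Let $\theta$ be the conditional law of $Z(s_i)$ minus its unconditional law. For bounded $f$, integrating out $e_i$ and using the covariance inequality for bounded mixing variables gives $E|\int f\,d\theta|\le4\alpha(r)\sup|f|$.

Take $f(z)=\mathbb B(\nu[z,\infty))$, where $\mathbb B$ is an independent Brownian motion. The covariance of $f(z)$ and $f(z')$ is $\langle I_z,I_{z'}\rangle_\nu$. Given $\theta$, the integral $\int f\,d\theta$ is therefore centred Gaussian with standard deviation $\|\int I_z\,d\theta(z)\|_\nu$. Since $E\sup_{[0,1]}|\mathbb B|\le2$, the expectation of this norm is at most $8\sqrt{\pi/2}\,\alpha(r)\le11\alpha(r)$. ∎

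The next lemma uses blocking and martingale approximation, a device also employed by Dedecker and Merlevède (2016).

**Lemma B.2.** *For each integer $r\ge1$ there are a random linear functional $M_r$ and a random variable $B_r\ge0$ with the following properties. Here $g$ is constant on pixels.*

*(a) $|\langle\xi,g\rangle_D-M_r(g)|\le B_r\sup_s\|g_s\|_\nu$ for all $g$.*

*(b) $E\exp(tM_r(g))\le\exp\{t^2(4r)^d\|g\|_D^2/(2N)\}$ for non-random $g$ and real $t$.*

*(c) $EB_r\le11\alpha(r)$. For fixed $r$, $\operatorname{Var}B_r\to0$ uniformly in the sites and the trend.*

*Proof.* Put $w_i=h^d/(Nn_i)$, where $n_i$ is the number of sites in the pixel of $s_i$. Then

$$\langle\xi,g\rangle_D=\sum_iw_i\langle I_{Z(s_i)}-F_{s_i},g_{s_i}\rangle_\nu .$$

Partition $\mathbb R^d$ into cells $r(j+[0,1)^d)$, $j\in\mathbb Z^d$, and divide them into $2^d$ classes by the parities of $j$. Order each class lexicographically. For a point $s$, let $\mathcal G_s$ be generated by the values of $Y$ and the errors in all earlier cells of its class. These cells are at distance at least $r$ from $s$. Define

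$$b_i=E(I_{Z(s_i)}\mid\mathcal G_{s_i})-F_{s_i},\qquad B_r=\sum_iw_i\|b_i\|_\nu,$$

$$M_r(g)=\sum_iw_i\langle I_{Z(s_i)}-F_{s_i}-b_i,\ g_{s_i}\rangle_\nu.$$

This gives (a), and Lemma B.1 bounds $EB_r$.

Within a class, the contributions of the cells to $M_r(g)$ are martingale differences. A cell has total weight at most $(2r)^d/N$. By the Cauchy–Schwarz inequality, its squared contribution is at most

$$\frac{(2r)^d}{N}\sum_{s_i\text{ in the cell}}w_i\|g_{s_i}\|_\nu^2.$$

Apply Hoeffding's lemma successively within each class, then Hölder's inequality across the $2^d$ classes. This gives (b).

It remains to bound the variance. For $u\in[0,r]^d$ and $z$ in a compact interval containing all trend values, set

$$X(u,z)=\|E(I_{z+Y(u)+e}\mid\mathcal G_0)-G(\cdot-z)\|_\nu,$$

where $e$ is an independent copy of $e_1$. This is a function of $Y$ alone and does not depend on the sites. Since $G$ is continuous and $Y$ is continuous in probability, $(u,z)\mapsto X(u,z)$ is continuous into $L^2$. Its range is therefore compact.

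Each $\|b_i\|_\nu$ is the translate of some $X(u,z)$ by the corner of the cell of $s_i$. By (ii), covariances of distant translates tend to zero, uniformly on compact subsets of $L^2$. Thus $|\operatorname{Cov}(\|b_i\|_\nu,\|b_j\|_\nu)|\le\epsilon(R)$ when $|s_i-s_j|\ge R$, with $\epsilon(R)\to0$. Consequently

$$\operatorname{Var}B_r\le\epsilon(R)+(2R+1)^d/N.$$

Let $n\to\infty$ and then $R\to\infty$. ∎

### C. PROPERTIES OF $\hat F$

*Proof of Theorem 2.2.* Fix a grouping $\Pi$ and condition on the sites. Put $g^*=A_\Pi\bar F$ and $\hat H=H(\hat\Pi)$. Since $\|\tilde F-A_\Pi\tilde F\|_D\le\|\tilde F-g^*\|_D$, the definition of $\hat\Pi$ gives

$$\begin{aligned}\|\hat F-\bar F\|_D^2\le{}&\|g^*-\bar F\|_D^2+\kappa\Psi(H(\Pi))-\kappa\Psi(\hat H)\\&+2\langle\xi,\hat F-\bar F\rangle_D-2\langle\xi,g^*-\bar F\rangle_D.\end{aligned}\tag{A.3}$$

The last term has mean zero.

The set of distribution functions has a $\delta$-net in $L^2(\nu)$ with at most $e^{C/\delta}$ elements (van der Vaart and Wellner, 1996, Theorem 2.7.5). Take $\delta=N^{-1/4}$ and a net made of distribution functions.

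A fitted map is specified by its labels and by at most $\sqrt N$ distribution functions. Round these to the net. For given $(L,k)$, the rounded maps belong to a fixed list of at most $\exp(NL^{-d}\log k+CN^{3/4})$ maps. Give each map $g$ in this list the cost $H(g)=L^{-d}\log k$. There are at most $N$ pairs $(L,k)$.

Taking the maximum over all the lists, define

$$X_r=\max_g\Big\{M_r(g-\bar F)-\tfrac18\|g-\bar F\|_D^2-4(4r)^dH(g)\Big\}.$$

Lemma B.2(b), with $t=N/(4(4r)^d)$, yields

$$Ee^{tX_r}\le\sum_ge^{-NH(g)}\le Ne^{CN^{3/4}}.$$

By Jensen's inequality, $EX_r^+\le t^{-1}\log(1+Ne^{CN^{3/4}})\to0$ for fixed $r$.

Apply Lemma B.2(a) to $g-\bar F$, where $g$ is the rounded version of $\hat F$. Since $\kappa\ge22$, we obtain

$$2\langle\xi,\hat F-\bar F\rangle_D\le\tfrac14\|\hat F-\bar F\|_D^2+\kappa\{\alpha(r)+r^d\hat H\}+\zeta_r,\tag{A.4}$$

where $\zeta_r=2X_r^++2|B_r-EB_r|+3\delta$. By Lemma B.2(c), $E\zeta_r\to0$ uniformly in the sites and the trend.

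Inequality (A.4) holds for all $r$ simultaneously. For any integer $R$,

$$\min_{r\le R}\{\alpha(r)+r^d\hat H\}\le\Psi(\hat H)+\alpha(R).$$

Substituting in (A.3) and taking expectations gives

$$\tfrac34E\|\hat F-\bar F\|_D^2\le E\|A_\Pi\bar F-\bar F\|_D^2+\kappa\Psi(H(\Pi))+\kappa\alpha(R)+\sum_{r\le R}E\zeta_r.$$

All the distances are at most one, and $A_\Pi$ is an orthogonal projection. By (A.2), replacing $\bar F$ with $F$ therefore changes each side by $o(1)$, uniformly in $\Pi$ and $\mu$. Let $n\to\infty$ and then $R\to\infty$. ∎

*Proof of Theorem 3.2(a).* Fix $\varepsilon>0$. Choose $L_0$ such that $L^{-d}\log\mathcal N(\varepsilon,L)\le H+\varepsilon$ for all $L\ge L_0$. Take a tile side $L=2^jh\in[L_0,2L_0)$ and $k=\mathcal N(\varepsilon,L)$. Since $k$ is bounded, this pair is admissible for large $n$, by (4).

By translation invariance, the restriction of $\mu$ to each tile lies in one of the $k$ covering balls. Label the tile by that ball. Let $\mu^*$ equal the centre of the ball on each tile, and put $g_s=G(\cdot-\mu^*(s))$. Then $g$ is in the range of $A_\Pi$.

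By Chebyshev's inequality, $|\mu-\mu^*|>\sqrt\varepsilon$ on a fraction at most $\varepsilon$ of $D$. If $\omega_G$ is the modulus of continuity of $G$, it follows that

$$\|F-A_\Pi F\|_D^2\le\|F-g\|_D^2\le\omega_G(\sqrt\varepsilon)^2+\varepsilon.$$

Apply Theorem 2.2 and let $\varepsilon\to0$. For the polynomial bound with $H>0$, take $r=\lceil H^{-1/(a+d)}\rceil$ in $\Psi$. ∎

*Proof of Proposition 3.3(a).* In the preceding construction with $H=0$, let $\varepsilon=\varepsilon_n\to0$ so slowly that the groupings remain admissible. This choice does not depend on the noise. Put $\kappa_n=\varepsilon_n^{-1/2}$, so that their penalties tend to zero.

Inequality (A.3) holds with the new penalty, and (A.4) is unchanged. For fixed $r$, eventually $\kappa r^d\le\kappa_n$. Taking $\alpha=\alpha_1$, the limiting maximal risk is therefore at most $\frac43\kappa\alpha_1(r)$. Let $r\to\infty$. ∎

### D. PROPERTIES OF $\check F$

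*Proof of Theorem 2.3.* Call a non-negative random variable *negligible* if its expectation is $O(\beta^{-c})$ for some $c>0$, uniformly over the windows. There are $O(\log^d\beta)$ windows, and $\lambda e^\lambda=\beta^{o(1)}$. Hence the maximum of negligible variables over the windows, multiplied by $\lambda e^\lambda$, tends to zero in probability.

Put $r=\lceil\sqrt\beta\rceil$. Define $\bar C_Q$ and $C_Q$ as in (5), with $\bar F$ and $F$ respectively in place of $\tilde F$. Let $\pi_s$ be the probability vector on $\mathcal T_s$ proportional to $e^{\lambda\bar C_Q}$. Note that $\#\mathcal T_s\ge2^{-d}\#\mathcal T$, and that $\hat C_Q$ and $\bar C_Q$ take values in $[0,1]$. In the first two steps we condition on the sites.

*Step 1: the weights.* The difference $\hat C_Q(t)-\bar C_Q(t)$ is the average over $u\in Q'$ of

$$\langle\xi_u,\tilde F_{u+t}\rangle_\nu+\langle\bar F_u,\xi_{u+t}\rangle_\nu.$$

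Square the average of the first term. By Lemma B.1,

$$\big|E\big[\langle\xi_u,\tilde F_{u+t}\rangle_\nu\langle\xi_{u'},\tilde F_{u'+t}\rangle_\nu\big]\big|\le11\alpha(r)$$

whenever $u$ is at distance at least $r+1$ from $u+t$, $u'$ and $u'+t$. The remaining triples $(t,u,u')$ form a fraction $O((r/b)^d)$ of the total. The second term is treated in the same way, using $|u-u'|\ge r+1$.

Hence the average of $|\hat C_Q-\bar C_Q|$ over $\mathcal T$ is negligible. The $\ell^1$ distance between $\pi_s$ and the weights in (5) is at most $2^{d+1}\lambda e^\lambda$ times this average.

*Step 2: the noise.* Put

$$U_s=\frac1{\#\mathcal T}\sum_{t\in\mathcal T_s}e^{\lambda(\bar C_Q(t)-1)}\xi_{s+t}.$$

Then $\|\sum_t\pi_s(t)\xi_{s+t}\|_\nu\le2^de^\lambda\|U_s\|_\nu$. For fixed $x$, the value $U_s(x)$ is a factor $O(\log^d\beta)$ times $N^{-1}\int_D\xi_u(x)g(u)\,du$. Here $g$ is non-random, constant on pixels and takes values in $[0,1]$. It depends only on the pixel of $s$, so by (4) there are at most $N^{3/2}$ such functions for large $n$.

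Apply Lemma B.2 with a point mass at $x$ in place of $\nu$. The maximal inequality for sub-Gaussian variables gives

$$E\sup_{s\in Q}|U_s(x)|\le C\log^d\beta\,\Big\{\alpha(r)+\sqrt{r^d\log N/N}\Big\}.$$

Since $|U_s(x)|\le1$, integration over $x$ shows that $\sup_{s\in Q}\|U_s\|_\nu$ is negligible.

*Step 3: empty pixels.* The indicators that different pixels are empty are negatively correlated. The proportion of empty pixels in a window thus has variance at most $(h/b)^d$. It exceeds $\exp(-g_-nh^d/N)$ by at most a negligible amount. Since $\lambda=o(nh^d/N)$, the weight that $\pi_s$ gives to empty pixels tends to zero in probability, uniformly in $s$. Together with Steps 1 and 2, this gives, in probability,

$$\sup_{s\in D}\Big\|\check F_s-\sum_t\pi_s(t)F_{s+t}\Big\|_\nu\to0,\qquad\max_{Q,t}|\bar C_Q(t)-C_Q(t)|\to0.$$

*Step 4: the bias.* It suffices to prove a deterministic statement: for any sequence of sites $s\in Q$ and any functions $\bar C_Q$ with $\max_t|\bar C_Q-C_Q|\to0$,

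$$\sum_t\pi_s(t)\|F_{s+t}-F_s\|_\nu\to0.\tag{A.5}$$

Pass to a subsequence on which $s/\beta\to v$, and put $f_u=G(\cdot-m(v,u))$. This map is almost periodic, and $\sup_{u\in Q}\|F_u-f_u\|_\nu\to0$ because $b=o(\beta)$.

We use three classical facts about almost periodic functions. Their translates are relatively compact in the supremum norm. Their averages over large cubes converge to a mean $\mathrm M$, uniformly in the position of the cube. A non-negative one with mean zero vanishes identically.

Let $\Gamma(t)=\mathrm M\langle f,f_{\cdot+t}\rangle_\nu$. The first two facts give $\max_t|\bar C_Q(t)-\Gamma(t)|\to0$. Moreover,

$$\Gamma(0)-\Gamma(t)=\tfrac12\mathrm M\|f_{\cdot+t}-f\|_\nu^2.$$

On the compact closure of the translates, the continuous function $g\mapsto\mathrm M\|g-f\|_\nu^2$ vanishes only at $f$. So for each $\varepsilon>0$ there is $\delta>0$ such that

$$\Gamma(t)>\Gamma(0)-4\delta\quad\Longrightarrow\quad\sup_u\|f_{u+t}-f_u\|_\nu\le\varepsilon.$$

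Since $\Gamma$ is almost periodic, the set $\{\Gamma>\Gamma(0)-\delta\}$ contains a ball of fixed radius in every cube of some fixed side. As $h\to0$ and $b\to\infty$, it eventually contains a fraction at least $\theta>0$ of $\mathcal T_s$. Hence, for large $n$,

$$\pi_s\{t:\Gamma(t)\le\Gamma(0)-4\delta\}\le\theta^{-1}e^{-\lambda\delta}\to0.$$

This proves (A.5). Thus $\sup_s\|\check F_s-F_s\|_\nu\to0$ in probability. Since $\nu$ has full support, the convergence is uniform in $x$, as noted in Section 2. ∎

### E. LOWER BOUNDS

We use the standard methods of Fano and Assouad (Tsybakov, 2009, Chapter 2). Estimators may be assumed to take values in $[0,1]$, since truncation reduces the loss.

*Proof of Theorem 3.1.* Theorem 3.2(a) shows that (a) implies (b), and (b) clearly implies (c). Suppose now that the entropy is positive. We construct a noise for which (c) fails.

*Step 1: many separated trends at every scale.* Cover a large cube of side $L'$ by cubes of side $L$. Translation invariance gives $\mathcal N(2\varepsilon,L')\le\mathcal N(\varepsilon,L)^{\lceil L'/L\rceil^d}$ for all large $L'$. Hence there are $\varepsilon,c_0>0$ such that $\log\mathcal N(\varepsilon,L)\ge c_0L^d$ for every $L$.

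A maximal $\varepsilon$-separated set $S_L\subset\mathcal M$, for the root mean square distance on $[0,L)^d$, therefore has at least $e^{c_0L^d}$ elements. It is finite because $\mathcal M$ is compact for locally uniform convergence.

*Step 2: Fano's inequality.* Take $Y=\sigma W$ and $e_i=0$, and suppose that the whole field is observed on $[-L,2L]^d$. Multiply each trend by a smooth cutoff equal to one on this cube. By (A.1), the divergence of each model from pure noise is at most $CL^d/\sigma^2$. Fix $\sigma$ so that this is at most $c_0L^d/4$. For large $L$, every rule for identifying an element of $S_L$ then has average error probability at least $1/2$.

For $z,z'$ in a bounded interval,

$$\|\Phi((\cdot-z)/\sigma)-\Phi((\cdot-z')/\sigma)\|_\nu\ge c|z-z'|.$$

The maps of the trends in $S_L$ are thus $c\varepsilon$-separated. Every estimator of the map on $[0,L)^d$ consequently has risk at least $c_1>0$ on average over $S_L$, where $c_1$ does not depend on $L$.

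*Step 3: a single prior.* We average over translates, as in the proof of the variational principle for entropy. Let $P_L$ be the law of $\mu(\cdot+\tau)$, where $\mu$ is uniform on $S_L$ and $\tau$ is independent and uniform on $[0,L)^d$. By compactness, $P_L$ converges weakly to a probability measure $P_\infty$ on $\mathcal M$ along some sequence $L\to\infty$.

Fix $n$ and an estimator $F'$. Let $F^{[\tau]}$ be this estimator computed from the data $(s_i,Z(s_i+\tau))$. For $s\in[0,L)^d$, define

$$F^{(L)}_s=\frac1N\int_DF^{[s-u]}_u\,du.$$

When $L\ge\beta$, this uses the field only on $[-L,2L]^d$. By Jensen's inequality and stationarity, its risk on $[0,L)^d$ is at most

$$L^{-d}\int_{[-\beta,L)^d}R_n(F',\mu(\cdot+\tau))\,d\tau.$$

Step 2 therefore gives $\int R_n(F',\mu)\,dP_L(\mu)\ge c_1-o(1)$ as $L\to\infty$.

At distinct sites, the Gaussian law of the data is continuous in total variation as a function of its mean. By dominated convergence, $R_n(F',\cdot)$ is continuous on $\mathcal M$. Hence $\int R_n(F',\mu)\,dP_\infty(\mu)\ge c_1$ for every $n$ and every $F'$. Under (c), these integrals would tend to zero by dominated convergence. ∎

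*Proof of Theorem 3.2(b).* Let $\psi$ be smooth, with $0\le\psi\le1$, equal to one on $\{|t|\le1/4\}$ and supported in $\{|t|\le1/2\}$. For large $r$, put

$$\psi_z(s)=\psi((s-z)/r),\qquad T^d=2r^{a+d}/A,\qquad\delta=(r/T)^d=Ar^{-a}/2.$$

*The noise.* Let $\Xi$ be a Poisson process of intensity $T^{-d}$, independent of $W$. Take $e_i=0$ and

$$Y=W+\sum_{z\in\Xi}\psi_z-\delta\int\psi .$$

This field is stationary and has range at most $r$. Except with probability at most $\delta$, the value $Y(0)$ equals $W(0)-\delta\int\psi$, which is independent of the field at distance at least one. So $\alpha_1(u)\le2\delta\le Au^{-a}$ for $1\le u\le r$, and (ii) and (iii) hold. Also $G\to\Phi$ uniformly as $r\to\infty$.

*The class.* Tile $\mathbb R^d$ with cubes $Q$ of side $T$, and let $Q'$ be the concentric cube of side $T/2$. Divide $Q'$ into equal subcubes of side between $T^{-d}/2$ and $T^{-d}$. On each $Q$, let the trend be either zero or $\psi_{z'}$, where $z'$ is the centre of a subcube. Let $\mathcal M$ consist of all these trends and their translates.

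There are at most $1+T^{d(d+1)}$ choices per cube. Discretizing the translation multiplies the covering numbers by a factor independent of $L$. Thus $\operatorname{ent}(\mathcal M)\le CT^{-d}\log T$. This is at most $H$ if $r^{a+d}=C_1\log(1/H)/H$, with $C_1$ a large constant and $H$ small.

*The risk.* Choose the trend independently on the cubes: zero with probability $1/2$, and otherwise a bump with uniformly chosen $z'$. Fix a cube $Q\subset D$. Condition on the trend outside $Q$ and on $\Xi$ outside $Q'$. Each of the following events has probability bounded below by a constant depending only on $d$:

- The trend is zero on $Q$, and $\Xi$ has exactly one point $z$ in $Q'$.
- The trend is $\psi_{z'}$ on $Q$, and $\Xi$ has no point in $Q'$.

Couple the two cases by taking $z'$ to be the centre of the subcube containing $z$. Given $z$, the two fields differ by the shift $\psi_z-\psi_{z'}$, whose $H^q$ norm is $O(r^{d/2}T^{-d})=o(1)$. By (A.1) and Pinsker's inequality, their laws are within total variation distance $1/2$.

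The squared distance between the two maps, integrated over $Q$, is at least

$$(r/2)^d\|G-G(\cdot-1)\|_\nu^2\ge cr^d.$$

For any estimate, the sum of its two losses on $Q$ is at least half this amount. The Bayes risk on $Q$ is therefore at least a constant times $r^d$. Sum over the $\lfloor\beta/T\rfloor^d$ cubes in $D$ and divide by $N$. The limit inferior is at least $c\delta$, which has the stated order. ∎

*Proof of Proposition 3.3(b).* Suppose that $F'$ is such an estimator. Let $V=\phi*\operatorname{sign}(W')$, where $W'$ is an independent copy of $W$. The field $V$ is stationary, centred and of finite range. It and each of its derivatives have deterministic bounds. Also $V(0)$ is non-degenerate, since it is positively correlated with $W'(0)$.

Let $G^*$ be the distribution function of $V(0)+W(0)$, regarded as a constant map, and put

$$\gamma^2=E\|\Phi(\cdot-V(0))-G^*\|_\nu^2>0.$$

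Take independent copies $V_j$ of $V$, and a smooth function $\chi$ equal to one on $\{|t|\le1\}$ and to zero on $\{|t|\ge2\}$. We choose deterministic numbers $R_j$ and increasing sample sizes $n_j$ recursively. Start with $R_1=1$ and $\mu_1=V_1$. For $j\ge2$, take $R_j\ge\max(2R_{j-1},\beta_{n_{j-1}})$ and set

$$\mu_j(s)=\chi(s/R_j)\mu_{j-1}(s)+\{1-\chi(s/R_j)\}V_j(s/j).$$

The field $V_j(\cdot/j)+W$ is a finite-range noise with zero trend. Under its law, $\|F'-G^*\|_D\to0$ in probability. The difference $\mu_j-V_j(\cdot/j)$ is smooth and compactly supported. By Cameron–Martin equivalence, conditionally on $V_1,\dots,V_j$, the same convergence holds under $\mu_j+W$.

On the other hand, the law of large numbers gives $\|\Phi(\cdot-\mu_j)-G^*\|_D\to\gamma$ in probability. Choose $n_j$ so that, with data from $\mu_j+W$ and sample size $n_j$,

$$P\big(\|F'-\Phi(\cdot-\mu_j)\|_D<\gamma/2\big)\le2^{-j}.$$

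The limit $\mu=\lim_j\mu_j$ agrees with $\mu_j$ on the region observed at sample size $n_j$. On $\{R_j\le|s|\le R_{j+1}\}$ it interpolates between $V_{j-1}(\cdot/(j-1))$ and $V_j(\cdot/j)$. So $\mu$ is bounded and smooth, and its derivatives vanish at infinity.

By Fubini's theorem, for almost every realization of $\mu$ the conditional probabilities of the displayed events are summable. For such a fixed trend and the noise $W$, we get $\liminf_jR_{n_j}(F',\mu)\ge\gamma^2/4$. This contradicts the assumed consistency. ∎
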